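\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the conditional central limit theorem\\ for stochastic gradient descent with survey schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a dataset is too large for the full gradient to be evaluated, each step of a gradient descent may be computed from a survey sample. Cl\'emen\c{c}on, Bertail, Chautru and Papa showed that the resulting estimator is asymptotically normal, conditionally on its convergence to a nondegenerate local minimum, by appealing to a general theorem of Pelletier. This article gives a short direct proof. The characteristic function of the rescaled error is divided by that of the expected Gaussian limit, and the ratio is shown to satisfy a one-step inequality whose right-hand side telescopes. This single inequality accounts for the noise, the nonlinearity and the conditioning. Beyond Taylor expansions, the argument needs only Egorov's theorem and L\'evy's continuity theorem. Two slips in the printed formula for the limit covariance are also corrected.
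\end{abstract}

\end{frontmatter}

\section{Introduction}

Survey sampling offers a way to reduce the cost of iterative $M$-estimation. At every step, one draws a small subsample with unequal inclusion probabilities and weights the individual gradients as proposed by Horvitz and Thompson \cite{HT52}. This procedure, called \textit{Horvitz-Thompson gradient descent} ({\sc HTGD}), is analyzed in \cite{CBCP}. The main result there is a conditional central limit theorem (CLT), Theorem 2, from which the advantage of well chosen inclusion probabilities is deduced. Its proof verifies hypotheses and leaves the asymptotic analysis to Theorem 1 of \cite{Pelletier}.

Asymptotic normality of stochastic approximation goes back to \cite{Chung}, \cite{Sacks} and \cite{Fabian}, and three lines of proof are relevant here. The most common one splits the error into a linear part and a remainder, shows that the remainder is negligible, computes the limit covariance of the linear part and applies a CLT for martingale arrays, see \cite{Lelong}, \cite{Fort} or \cite{Zhang}. A similar splitting underlies the recent Wasserstein bounds of \cite{KS26} and \cite{HWZM26}. A second line establishes convergence of the rescaled trajectory to a diffusion, see \cite{KY} or \cite{FB26}. The third, and the closest to ours, is that of Fabian \cite{Fabian}, adapted in dimension one in \cite{Renlund}. It reduces the problem to a linear recursion, compares the characteristic functions of the latter with a recursively defined auxiliary sequence, and then identifies the limit of that sequence. Fabian's theorem concerns a single target. With several possible targets there is a further difficulty: conditioning on the limit destroys the martingale property of the noise. This case is treated in \cite{Pelletier} and \cite{Fort}.

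The aim of this article is to replace these successive stages by one estimate, inequality \eqref{eq:key} below, which bears on the nonlinear iterates themselves. No auxiliary process is built, no limit of covariance matrices is computed, and neither a martingale CLT nor stable convergence is invoked. Several ingredients are borrowed. Following characteristic functions one step at a time is Fabian's idea; for constant step sizes, see also \cite{CMM}. Division by a Gaussian characteristic function is familiar from proofs of the martingale CLT such as \cite{Brown}, and measuring errors relative to the frequency is in the spirit of the Fourier metrics of \cite{GTW}. Localization by Egorov's theorem is a customary device, and so is the localized second moment bound, for which see Lemma 3.1 in \cite{Lelong}. The contribution lies in arranging them so that all the errors, including the one due to conditioning, telescope. We point out that the works cited above cover settings, or give rates, that are not addressed here.

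Section \ref{sec:background} fixes the notation and states the two classical facts we use, and section \ref{sec:algo} recalls the algorithm. The theorem, the idea of its proof and its consequences for Poisson schemes are found in section \ref{sec:main}. Section \ref{sec:example} checks the limit covariance on an exactly solvable example. Complete proofs are given in the Appendix.

\section{Theoretical background}\label{sec:background}

We write $\ind{B}$ for the indicator of an event $B$, $\Vert\cdot\Vert$ for the Euclidean norm, $A^\top$ for the transpose of a matrix $A$ and $\ii$ for the imaginary unit. The observations $Z_1,\ldots,Z_N$, and the auxiliary variables if there are any, are held fixed. Thus $\Prob$ and $\E$ are conditional on the data.

\subsection{$M$-estimation and survey sampling}

Given a loss $\psi$ and a parameter set $\Theta\subset\mathbb{R}^q$, the function to be minimized and its gradient are
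$$
\widehat{L}_N(\theta)=\frac1N\sum_{j=1}^N\psi(Z_j,\theta),\qquad
\widehat{l}_N(\theta)=\frac1N\sum_{j=1}^N g_j(\theta),
$$
where $g_j(\theta)=\nabla_\theta\psi(Z_j,\theta)$. To each $\theta$ is attached a \textit{design} $R_N(\theta)$, that is, the law of a random subset $S$ of $\{1,\ldots,N\}$. The probability that $S$ contains both $j$ and $k$ is denoted by $\pi_{j,k}(\theta)$, and $\pi_j=\pi_{j,j}$. The design is a \textit{Poisson scheme} when the events $\{j\in S\}$ are independent. The weighted gradients are
$$
h_j(\theta)=g_j(\theta)/\pi_j(\theta).
$$
We keep the convention $0/0=0$ of \cite{CBCP}. Hence $\pi_j$ may vanish at points where $g_j$ does, and $g_j=\pi_jh_j$ in all cases.

\subsection{Two classical facts}

Both results below can be found in \cite{Dudley}.
\medskip

\noindent{\bf Egorov's theorem.} If a sequence of random vectors converges at every point of an event $\mathcal{E}$, then for each $\varepsilon>0$ it converges uniformly on some event $\mathcal{E}'\subset\mathcal{E}$ with $\Prob(\mathcal{E}\setminus\mathcal{E}')\leq\varepsilon$.
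\medskip

\noindent{\bf L\'evy's continuity theorem.} If the characteristic functions of probability measures $\mu_t$ on $\mathbb{R}^q$ converge pointwise to that of a probability measure $\mu$, then $\mu_t$ converges weakly to $\mu$.

\section{Horvitz-Thompson gradient descent}\label{sec:algo}

Start from $\widehat\theta(0)\in\Theta$ and let $\mathcal{F}_t$ be the $\sigma$-field generated by $\widehat\theta(0)$ and the samples $S_0,\ldots,S_{t-1}$. Given $\mathcal{F}_t$, the algorithm draws $S_t$ from $R_N(\widehat\theta(t))$ and moves to
$$
\widehat\theta(t+1)=\widehat\theta(t)-\frac{\gamma(t)}{N}\sum_{j\in S_t}h_j(\widehat\theta(t)).
$$
As in \cite{CBCP}, the iterates are understood to remain in $\Theta$. Equivalently,
\begin{equation}\label{eq:iter}
\widehat\theta(t+1)=\widehat\theta(t)-\gamma(t)\,\widehat{l}_N(\widehat\theta(t))+\gamma(t)\,e_{t+1},
\end{equation}
with the noise
$$
e_{t+1}=\frac1N\sum_{j=1}^N\left(\pi_j(\widehat\theta(t))-\ind{j\in S_t}\right)h_j(\widehat\theta(t)).
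$$
Its norm is at most $\max_j\Vert h_j(\widehat\theta(t))\Vert$. Given $\mathcal{F}_t$, it is centered and has covariance $\Gamma(\widehat\theta(t))$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\theta)=\frac1{N^2}\sum_{j,k=1}^N\left(\pi_{j,k}(\theta)-\pi_j(\theta)\pi_k(\theta)\right)h_j(\theta)h_k(\theta)^\top.
\end{equation}

\section{Main results}\label{sec:main}

We state the limit theorem for arbitrary designs, and then recover from it the comparison between Poisson schemes.

\subsection{Limit theorems}

Fix a point $\theta^*$ with $\widehat{l}_N(\theta^*)=0$ and let $\mathcal{E}(\theta^*)$ be the event that $\widehat\theta(t)\to\theta^*$. The two sets of hypotheses are those of \cite{CBCP}.

\begin{assumption}\label{ass:1}
The loss is $\mathcal{C}^1$ in $\theta$, every $h_j$ is bounded on compact sets, and $\widehat{l}_N$ has finitely many zeros.
\end{assumption}

\begin{assumption}\label{ass:2}
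On some neighborhood of $\theta^*$, the loss is $\mathcal{C}^2$ in $\theta$ and every $\pi_{j,k}$ is continuous. The least eigenvalue $l$ of $H=\nabla^2_\theta\widehat{L}_N(\theta^*)$ is positive.
\end{assumption}

\begin{theorem}\label{thm:CLT}{\sc (Conditional CLT)}
Let Assumptions \ref{ass:1}-\ref{ass:2} hold and let $\gamma(t)=\gamma(0)t^{-\alpha}$ for $t\geq1$, with $\gamma(0)>0$ and $0<\alpha\leq1$. If $\alpha<1$, put $\eta=0$. If $\alpha=1$, assume $\gamma(0)>1/(2l)$ and put $\eta=1/(2\gamma(0))$. Whenever $\mathcal{E}(\theta^*)$ has positive probability, we have under $\Prob(\,\cdot\mid\mathcal{E}(\theta^*))$, as $t\to+\infty$,
$$
X_t:=\frac{\widehat\theta(t)-\theta^*}{\sqrt{\gamma(t)}}\;\Rightarrow\;\mathcal{N}(0,\Sigma_\pi),
$$
where, with $\Gamma^*=\Gamma(\theta^*)$, the matrix $\Sigma_\pi$ is the only solution of
\begin{equation}\label{eq:Lyap}
H\Sigma+\Sigma H-2\eta\Sigma=\Gamma^*.
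\end{equation}
\end{theorem}

Here is the idea of the proof. Put $A=H-\eta I$. We approximate $\mathcal{E}(\theta^*)$ by the intersection of decreasing events $B_t\in\mathcal{F}_t$, which say that the path has so far stayed in a shrinking tube around $\theta^*$, and we consider
$$
\phi_t(w)=e^{w^\top\Sigma_\pi w/2}\;\E\left[\ind{B_t}\,e^{\ii w^\top X_t}\right].
$$
One step of the algorithm relates the frequency $w$ at time $t+1$ to the smaller frequency $v=(I-\gamma(t)A)w$ at time $t$. Equation \eqref{eq:Lyap} cancels the terms of order $\gamma(t)$, leaving
\begin{equation}\label{eq:key}
\left|\phi_{t+1}(w)-\phi_t(v)\right|\leq\kappa_t\left(\Vert w\Vert-\Vert v\Vert\right)+C\left(\Prob(B_t)-\Prob(B_{t+1})\right)
\end{equation}
for bounded $w$, with $\kappa_t\to0$. Going backwards in time, both differences on the right telescope, while the frequency is driven to $0$, where the value of $\phi_t$ is simply $\Prob(B_t)$.

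\begin{corollary}\label{cor:error}{\sc (Excess risk)}
In the setting of Theorem \ref{thm:CLT}, let $U$ be a standard Gaussian vector in $\mathbb{R}^q$. Under $\Prob(\,\cdot\mid\mathcal{E}(\theta^*))$,
$$
\frac{\widehat{L}_N(\widehat\theta(t))-\widehat{L}_N(\theta^*)}{\gamma(t)}\;\Rightarrow\;\frac12\,U^\top\Sigma_\pi^{1/2}H\Sigma_\pi^{1/2}U.
$$
\end{corollary}

\begin{remark}\label{rk:corr}{\sc (Two corrections)}
In the 2015 preprint \cite{CBCP}, equation \eqref{eq:Lyap} is printed with $+2\eta\Sigma$, and the terms $g_jg_k^\top$, $j\neq k$, of $N^2\Gamma^*$ carry the coefficient $\pi_{j,k}/(\pi_j\pi_k)$ instead of $\pi_{j,k}/(\pi_j\pi_k)-1$. Section \ref{sec:example} shows that the statement fails unless both are amended. The results of \cite{CBCP} on Poisson schemes are not affected by these slips, since they take $\eta=0$ and their proofs use the true covariance.
\end{remark}

\begin{remark}{\sc (Scope)}
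Theorem \ref{thm:CLT} contains the range $1/2<\alpha\leq1$ considered in \cite{CBCP}. The matrix $\Gamma^*$ may be singular, and the algorithm is not assumed to be stable or to converge almost surely. The proof does not use the finiteness of the set of zeros of $\widehat{l}_N$, and it needs no rate in the first order expansion of $\widehat{l}_N$ at $\theta^*$.
\end{remark}

\subsection{Asymptotic covariance in the Poisson case}

For a Poisson scheme, the solution of \eqref{eq:Lyap} depends on the design only through the numbers $p_j=\pi_j(\theta^*)$, and we denote it by $\Sigma_{\mathbf{p}}$. The gain in accuracy described in Propositions 1 and 2 of \cite{CBCP} for $\eta=0$ is then read off from a trace identity.

\begin{proposition}\label{prop:Poisson}{\sc (Gain from unequal probabilities)}
Let $\mathbf{p}\in(0,1]^N$ have sum $N_0$ and put $b_j=\Vert A^{-1/2}g_j(\theta^*)\Vert$. Then
\begin{equation}\label{eq:trace}
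2\,\Tr(\Sigma_{\mathbf{p}})=\frac1{N^2}\sum_{j=1}^N\left(\frac1{p_j}-1\right)b_j^2.
\end{equation}
For given $N_0$, this is minimized by $p_j^*=N_0b_j/\sum_kb_k$, provided these numbers lie in $(0,1]$. Moreover, if $\bar p_j=N_0/N$ and $c_N$ is the empirical covariance of the pairs $(b_j^2/p_j,\,p_j)$, then
$$
\Tr(\Sigma_{\bar{\mathbf{p}}})-\Tr(\Sigma_{\mathbf{p}})=\frac{c_N}{2N_0}.
$$
\end{proposition}

\section{Illustrative example}\label{sec:example}

Take $\Theta=\mathbb{R}$, $N=2$, $Z_1=1$, $Z_2=-1$ and $\psi(z,\theta)=(\theta-z)^2/2$, so that $\theta^*=0$ and $H=1$. Let $S_t$ consist of a single unit $J_t$ chosen uniformly, which gives $\pi_1=\pi_2=1/2$ and $\pi_{1,2}=0$. With $\gamma(t)=1/t$, all the hypotheses hold, $\eta=1/2$, and for $t\geq1$
$$
\widehat\theta(t+1)=\left(1-\frac1t\right)\widehat\theta(t)+\frac{Z_{J_t}}{t}=\frac1t\sum_{s=1}^tZ_{J_s}.
$$
This is an average of independent random signs. It tends to $0$ almost surely, and $X_t\Rightarrow\mathcal{N}(0,1)$. In agreement with this, \eqref{eq:Gamma} gives $\Gamma^*=1$ and \eqref{eq:Lyap} gives $\Sigma_\pi=1$. The printed formulas recalled in Remark \ref{rk:corr} give the variance $1/6$. Amending the sign alone gives $1/2$, and amending $\Gamma^*$ alone gives $1/3$.

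\section{Conclusion}

The conditional CLT for the {\sc HTGD} algorithm follows from a second moment bound and one telescoping inequality. In this argument, the Lyapunov equation is exactly the condition under which the leading terms cancel, and conditioning on convergence costs only the probability of a late exit from a tube. The survey design enters only through the mean, the local boundedness and the covariance of the noise.

\section*{Appendix - Technical proofs}

\subsection*{Proof of Theorem \ref{thm:CLT}}

Write $\gamma_t$, $\theta_t$, $\mathcal{E}$ and $\Sigma$ for $\gamma(t)$, $\widehat\theta(t)$, $\mathcal{E}(\theta^*)$ and $\Sigma_\pi$. The symmetric matrix $A=H-\eta I$ has least eigenvalue $a=l-\eta>0$. Hence, for $t$ large enough,
\begin{equation}\label{eq:contract}
\Vert(I-\gamma_tA)x\Vert\leq(1-a\gamma_t)\Vert x\Vert\qquad\text{for all }x\in\mathbb{R}^q.
\end{equation}
Equation \eqref{eq:Lyap} reads $A\Sigma+\Sigma A=\Gamma^*$. It is solved by the positive semidefinite matrix $\int_0^\infty e^{-sA}\Gamma^*e^{-sA}ds$. There is no other solution because, in an eigenbasis of $A$, the left-hand side multiplies each entry of $\Sigma$ by a positive number.

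Note also that each term of \eqref{eq:Gamma} is continuous at $\theta^*$. This is clear if $\pi_j(\theta^*)\pi_k(\theta^*)>0$. Otherwise $\pi_{j,k}(\theta^*)=0$ as well, so the scalar coefficient tends to $0$ while $h_j$ and $h_k$ stay bounded.
\medskip

\noindent{\bf Step 1: localization.} Fix $\varepsilon>0$. By Egorov's theorem, there are an integer $t_0\geq1$ and deterministic numbers $\delta_t\to0$ such that the events
$$
B_t=\left\{\Vert\theta_s-\theta^*\Vert\leq\delta_s\text{ for }t_0\leq s\leq t\right\}\in\mathcal{F}_t
$$
decrease to an event $B$ with $\Prob(\mathcal{E}\setminus B)\leq\varepsilon$. Since $\delta_t\to0$, we have $B\subset\mathcal{E}$. It suffices to prove that, for each $u\in\mathbb{R}^q$,
\begin{equation}\label{eq:goal}
\E\left[\ind{B}\,e^{\ii u^\top X_T}\right]\longrightarrow\Prob(B)\,e^{-u^\top\Sigma u/2}\qquad\text{as }T\to+\infty.
\end{equation}
Indeed, replacing $B$ by $\mathcal{E}$ changes either side by at most $\varepsilon$, which is arbitrary, and L\'evy's theorem then applies.

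From now on $t$ is large, and $o(\cdot)$ and $O(\cdot)$ stand for \textit{deterministic} bounds, valid on $B_t$. With $\rho_t=(\gamma_t/\gamma_{t+1})^{1/2}=(1+1/t)^{\alpha/2}$, we have
$$
\rho_t=1+\eta\gamma_t+o(\gamma_t),\qquad
\widehat{l}_N(\theta_t)=\sqrt{\gamma_t}\left(HX_t+o(1)\Vert X_t\Vert\right).
$$
By \eqref{eq:iter}, $X_{t+1}=\rho_t(X_t-\sqrt{\gamma_t}\,\widehat{l}_N(\theta_t)+\sqrt{\gamma_t}\,e_{t+1})$, and therefore
\begin{equation}\label{eq:X}
X_{t+1}=(I-\gamma_tA)X_t+r_t+\sqrt{\gamma_t}\,\xi_{t+1},\qquad\Vert r_t\Vert\leq o(\gamma_t)\Vert X_t\Vert.
\end{equation}
Here $r_t$ is $\mathcal{F}_t$-measurable and $\xi_{t+1}=\rho_te_{t+1}$ satisfies
\begin{equation}\label{eq:xi}
\xi_{t+1}=O(1),\quad\E[\xi_{t+1}\mid\mathcal{F}_t]=0,\quad\E[\xi_{t+1}\xi_{t+1}^\top\mid\mathcal{F}_t]=\Gamma^*+o(1).
\end{equation}

\noindent{\bf Step 2: second moment.} Let $M_t=\E[\ind{B_t}\Vert X_t\Vert^2]$, which is finite by definition of $B_t$. Take squared norms in \eqref{eq:X} and integrate over $B_t\supset B_{t+1}$. The cross term involving $\xi_{t+1}$ vanishes, so that for some constant $K$ and all large $t$,
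\begin{align*}
M_{t+1}&\leq(1-a\gamma_t+o(\gamma_t))^2M_t+K\gamma_t\\
&\leq(1-a\gamma_t)M_t+K\gamma_t\;\leq\;\max(M_t,K/a).
\end{align*}
Thus $(M_t)$ is bounded.
\medskip

\noindent{\bf Step 3: the one-step inequality.} Fix $u$. For $\Vert w\Vert\leq\Vert u\Vert$, set
$$
F(w,x)=\exp\left(\ii w^\top x+\tfrac12w^\top\Sigma w\right),\qquad\phi_t(w)=\E[\ind{B_t}F(w,X_t)].
$$
Then $|F|\leq C$ for some constant $C$, and all the bounds below are uniform in such $w$. With $v=(I-\gamma_tA)w$, equation \eqref{eq:X} gives
$$
F(w,X_{t+1})=F(v,X_t)\,e^{\ii w^\top r_t}\,e^{z},
$$
where, because $A\Sigma+\Sigma A=\Gamma^*$,
\begin{align*}
z&=\ii\sqrt{\gamma_t}\,w^\top\xi_{t+1}+\tfrac12\left(w^\top\Sigma w-v^\top\Sigma v\right)\\
&=\ii\sqrt{\gamma_t}\,w^\top\xi_{t+1}+\tfrac12\gamma_t\,w^\top\Gamma^*w-\tfrac12\gamma_t^2\,w^\top A\Sigma Aw.
\end{align*}
As $w$ and $\xi_{t+1}$ are bounded, the expansion $e^z=1+z+z^2/2+O(|z|^3)$ becomes
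$$
e^z=1+\ii\sqrt{\gamma_t}\,w^\top\xi_{t+1}+\tfrac12\gamma_t\,w^\top\left(\Gamma^*-\xi_{t+1}\xi_{t+1}^\top\right)w+O(\gamma_t^{3/2})\Vert w\Vert.
$$
By \eqref{eq:xi}, $\E[e^z\mid\mathcal{F}_t]=1+o(\gamma_t)\Vert w\Vert$. The factor $e^{\ii w^\top r_t}$ is $\mathcal{F}_t$-measurable, has modulus one and differs from $1$ by at most $\Vert w\Vert\Vert r_t\Vert$. Hence, on $B_t$,
$$
\left|\E[F(w,X_{t+1})\mid\mathcal{F}_t]-F(v,X_t)\right|\leq o(\gamma_t)\Vert w\Vert\left(1+\Vert X_t\Vert\right).
$$
Integrating over $B_t$, and using Step 2 together with $|F|\leq C$ on $B_t\setminus B_{t+1}$, we get
$$
\left|\phi_{t+1}(w)-\phi_t(v)\right|\leq o(\gamma_t)\Vert w\Vert+C\,\Prob(B_t\setminus B_{t+1}).
$$
Finally, $a\gamma_t\Vert w\Vert\leq\Vert w\Vert-\Vert v\Vert$ by \eqref{eq:contract}. This proves \eqref{eq:key}, with numbers $\kappa_t\geq0$ that tend to $0$ and do not depend on $w$.
\medskip

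\noindent{\bf Step 4: telescoping.} Take $m$ large and $T>m$. Set $w_T=u$ and $w_t=(I-\gamma_tA)w_{t+1}$ for $t=T-1,\ldots,m$. By \eqref{eq:contract}, these vectors have norm at most $\Vert u\Vert$. Summing \eqref{eq:key} with $(w,v)=(w_{t+1},w_t)$ yields
$$
\left|\phi_T(u)-\phi_m(w_m)\right|\leq\Vert u\Vert\sup_{t\geq m}\kappa_t+C\,\Prob(B_m\setminus B).
$$
Let $T\to+\infty$ with $m$ fixed. Since $\sum_t\gamma_t=+\infty$, we have $\Vert w_m\Vert\leq\Vert u\Vert\prod_{t=m}^{T-1}(1-a\gamma_t)\to0$, so that $\phi_m(w_m)\to\Prob(B_m)$ by dominated convergence. Therefore
$$
\limsup_{T\to+\infty}\left|\phi_T(u)-\Prob(B)\right|\leq\Vert u\Vert\sup_{t\geq m}\kappa_t+(C+1)\,\Prob(B_m\setminus B).
$$
The right-hand side tends to $0$ as $m\to+\infty$, whence $\phi_T(u)\to\Prob(B)$. As $\Prob(B_T\setminus B)\to0$, this is \eqref{eq:goal}. \qed

\begin{remark}{\sc (Unbounded noise)}
The brevity of the argument does not depend on the boundedness of the survey noise. Suppose that the first condition in \eqref{eq:xi} is weakened to $\E[\Vert\xi_{t+1}\Vert^{b}\mid\mathcal{F}_t]=O(1)$ for some $b\in(2,3]$. Since the real part of $z$ is bounded, $e^z=1+z+z^2/2+O(|z|^b)$. This still gives $\E[e^z\mid\mathcal{F}_t]=1+o(\gamma_t)\Vert w\Vert$, and nothing else changes.
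\end{remark}

\subsection*{Proof of Corollary \ref{cor:error}}

By Taylor's formula, the left-hand side equals $\frac12X_t^\top HX_t+\zeta_t\Vert X_t\Vert^2$, where $\zeta_t\to0$ on $\mathcal{E}(\theta^*)$. Theorem \ref{thm:CLT}, the continuous mapping theorem and Slutsky's lemma give the result. \qed

\subsection*{Proof of Proposition \ref{prop:Poisson}}

Multiplying \eqref{eq:Lyap} by $A^{-1}$ and taking traces gives $2\,\Tr(\Sigma_{\mathbf{p}})=\Tr(A^{-1}\Gamma^*)$. For a Poisson scheme, only the terms $j=k$ remain in \eqref{eq:Gamma}, which proves \eqref{eq:trace}. By the Cauchy-Schwarz inequality, $(\sum_jb_j)^2\leq N_0\sum_jb_j^2/p_j$, with equality at $\mathbf{p}^*$. Lastly,
$$
c_N=\frac1N\sum_{j=1}^Nb_j^2-\frac{N_0}{N^2}\sum_{j=1}^N\frac{b_j^2}{p_j},
$$
and by \eqref{eq:trace} this equals $2N_0\left(\Tr(\Sigma_{\bar{\mathbf{p}}})-\Tr(\Sigma_{\mathbf{p}})\right)$. \qed

\end{document}
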